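# A SHORT PROOF OF THE GRIEBEL–RIEGER ERROR ESTIMATE FOR PARAMETRIC PARTIAL DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griebel and Rieger proved a sub-exponential error estimate for the regularized kernel reconstruction of a quantity of interest of a parametric elliptic problem. We give a short proof of their estimate. The sampling inequality on which it rests is obtained by applying the three lines theorem and the Schwarz lemma along a single curve. No Sobolev embedding, polynomial approximation or Markov inequality is needed. The constants are explicit, and the resulting bound is linear in the tolerance for the numerical evaluation of the quantity of interest.

## 1. Introduction

When the coefficient of a differential equation is uncertain, one often needs an output of the model as a function of the parameters, but can afford only finitely many inexact evaluations. The model problem of Griebel and Rieger [6] is the following. Let $\mathcal D\subset\mathbb R^d$ be a bounded domain, let $G\in L^2(\mathcal D)$, and let $R:=\prod_{j=1}^{N_P}(-r_j,r_j)$ with $0<r_j<1$. For $\boldsymbol y\in R$, let $u(\boldsymbol y)\in\mathbb V:=H_0^1(\mathcal D)$ solve

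$$-\operatorname{div}\big(a(\boldsymbol y)\nabla u(\boldsymbol y)\big)=G,\qquad a(\boldsymbol y):=a_0+\sum_{j=1}^{N_P}y_j\phi_j. \tag{1.1}$$

The quantity of interest is $Q(\boldsymbol y):=q(u(\boldsymbol y))$ with $q\in\mathbb V^\star$. We are given values $Q_k\approx Q(\boldsymbol y_k)$ on a set $\mathbb Y=\{\boldsymbol y_1,\dots,\boldsymbol y_{N_S}\}\subset R$, and we write

$$h:=\sup_{\boldsymbol x\in R}\min_{\boldsymbol y\in\mathbb Y}\|\boldsymbol x-\boldsymbol y\|_2,\qquad \|f\|_\infty:=\sup_R|f|,\qquad \|f\|_{\mathbb Y}:=\max_{\mathbb Y}|f|.$$

The reconstruction $\tilde Q$ is the minimizer of

$$J(f):=\sum_{k=1}^{N_S}V_\epsilon\big(Q_k-f(\boldsymbol y_k)\big)+\lambda_K\|f\|_K^2+\lambda_{\mathcal M}\|f\|_{\mathcal M}^2 \tag{1.2}$$

over the reproducing kernel Hilbert space $\mathcal H_K$ of Section 2. Here $\epsilon,\lambda_K,\lambda_{\mathcal M}>0$, and $V_\epsilon(s):=\max\{|s|-\epsilon,0\}$ is Vapnik's loss. The last term contains the graph Laplacian energy with bandwidth $t>0$,

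$$\|f\|_{\mathcal M}^2:=\frac{\omega}{2N_S^2}\sum_{i,k=1}^{N_S}e^{-\|\boldsymbol y_i-\boldsymbol y_k\|_2^2/(4t)}\big(f(\boldsymbol y_i)-f(\boldsymbol y_k)\big)^2,\qquad \omega:=(4\pi t)^{-N_P}t^{-2}.$$

With $E:=\sum_kV_\epsilon(Q_k-Q(\boldsymbol y_k))$, put

$$A:=\|Q\|_K^2+\frac{E}{\lambda_K}+\frac{\lambda_{\mathcal M}}{\lambda_K}\|Q\|_{\mathcal M}^2,\qquad B:=2\epsilon+2E+\lambda_K\|Q\|_K^2+\lambda_{\mathcal M}\|Q\|_{\mathcal M}^2.$$

The main result of [6], Theorem 5.3 in the numbering of the preprint, is the estimate

$$\|\tilde Q-Q\|_\infty\le e^{-C_1/\sqrt h}\sqrt A+C_2\sqrt B\qquad\text{for } h\le h_0. \tag{1.3}$$

We show (see Theorem 4.2) that for all data and all parameters

$$\|\tilde Q-Q\|_\infty\le\max\big\{e^{-C_1/\sqrt h}\sqrt A,\;2B\big\}\qquad\text{for } h\le h_0, \tag{1.4}$$

with explicit $C_1$ and $h_0$ depending only on $R$. For $B\le1$, which is the range relevant to convergence, this sharpens (1.3) with $C_2=2$.

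Large $B$ requires a comment. The argument in [6] bounds the nodal error by $B$ rather than $\sqrt B$, and the statement there does not say what $C_2$ depends on. In Corollary 4.3 we obtain (1.3) for every value of $B$, with $C_2$ depending only on the problem, the kernel and an upper bound for the weight $\omega\lambda_{\mathcal M}$. The appendix shows that (1.3) is false if this last dependence is dropped.

The difficulty in (1.3) lies in a sampling inequality. In [6], the space $\mathcal H_K$ is embedded into Sobolev spaces of all orders, and the embedding constants are estimated with the help of [16]. The inequality is then taken from [11, Thm. 3.5], which rests on polynomial reproduction with an order coupled to $h$. The shortest alternative known to us is the norming set method, see [1, 3, 7]. There one approximates $f$ by a polynomial, estimates the remainder, controls the polynomial by its samples through Markov's inequality, and chooses a degree of order $h^{-1/2}$.

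Our observation is that the polynomial is unnecessary. A crude Markov inequality can be proved by bounding growth off the real axis and then applying the Schwarz lemma. These two steps work for $f$ itself, and then they already give the sampling inequality.

The individual devices are classical. Restricting a function to a line through a nearby sample is the approach of Olevskii and Ulanovskii [8] to Beurling's sampling theorem. The cosine substitution is familiar from polynomial mesh inequalities [5], and the three lines theorem is a standard tool for the stability of analytic continuation [14]. The two other ingredients, the regularity argument of [4] and the comparison argument of [10, 15], also underlie [6], and we prove them in the form needed. For Szegő kernel regression of parametric problems from random samples, see [2].

Section 2 contains the sampling inequality, and Section 3 shows that $Q\in\mathcal H_K$. Section 4 combines the two into the error estimates. We close with some remarks in Section 5.

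## 2. Szegő kernels

Fix $\boldsymbol c\in(0,1)^{N_P}$. The kernel $K(\boldsymbol x,\boldsymbol y):=\prod_j(1-c_jx_jy_j)^{-1}$ reproduces in the Hilbert space of real power series

$$\mathcal H_K:=\Big\{f(\boldsymbol x)=\sum_{\boldsymbol\nu\in\mathbb N_0^{N_P}}f_{\boldsymbol\nu}\boldsymbol x^{\boldsymbol\nu}\ :\ \|f\|_K^2:=\sum_{\boldsymbol\nu}\boldsymbol c^{-\boldsymbol\nu}f_{\boldsymbol\nu}^2<\infty\Big\}.$$

On the complex unit polydisc, the Cauchy–Schwarz inequality gives $\sum_{\boldsymbol\nu}|f_{\boldsymbol\nu}\boldsymbol z^{\boldsymbol\nu}|\le\|f\|_K\prod_j(1-c_j|z_j|^2)^{-1/2}$. Hence every $f\in\mathcal H_K$ is holomorphic there, and

$$|f(\boldsymbol z)|\le\kappa\|f\|_K\quad\text{if } |z_j|\le\sqrt{r_j}\text{ for all } j,\qquad \kappa:=\prod_j(1-r_j)^{-1/2}. \tag{2.1}$$

We use two textbook consequences of the maximum principle [13, Thms. 12.8 and 12.2].

* *Three lines theorem.* Let $g$ be holomorphic on the strip $|\Im\zeta|\le L$, with $|g|\le M$ on the strip and $|g|\le m$ on $\mathbb R$, where $m>0$. Then $|g(\zeta)|\le m\,(M/m)^{|\Im\zeta|/L}$.
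* *Schwarz lemma.* If $\psi$ is holomorphic on the unit disc and $\psi(0)=0$, then $|\psi(\zeta)|\le|\zeta|\sup|\psi|$.

**THEOREM 2.1.** *Let $b:=\frac1{27}\min_j\sqrt{r_j}\,\ln(1/r_j)$. If $h\le b^2$, then every $f\in\mathcal H_K$ satisfies*

$$\|f\|_\infty\le\max\big\{\kappa\,2^{-b/\sqrt h}\,\|f\|_K,\;2\|f\|_{\mathbb Y}\big\}.$$

*Proof.* Put $m:=\|f\|_\infty$, $M:=\kappa\|f\|_K$ and $L:=b/\sqrt h\ge1$. We assume $M<2^Lm$, since otherwise there is nothing to prove.

Let $\boldsymbol x\in R$ and choose $\boldsymbol y\in\mathbb Y$ with $\|\boldsymbol x-\boldsymbol y\|_2\le h$. Write $y_j=r_j\cos\alpha_j$ and $x_j=r_j\cos\beta_j$ with $\alpha_j,\beta_j\in[0,\pi]$. Then

$$\frac h{r_j}\ge2\sin\frac{\alpha_j+\beta_j}2\,\sin\frac{|\beta_j-\alpha_j|}2\ge2\sin^2\frac{\beta_j-\alpha_j}2\ge\frac2{\pi^2}(\beta_j-\alpha_j)^2.$$

Since $6\sqrt2\,\pi<27$, this gives

$$6L\,|\beta_j-\alpha_j|\le\tfrac12\ln(1/r_j). \tag{2.2}$$

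Consider

$$g(\zeta):=f(\boldsymbol\gamma(\zeta)),\qquad \gamma_j(\zeta):=r_j\cos\big(\alpha_j+6\zeta(\beta_j-\alpha_j)\big).$$

For real $\zeta$, the curve stays in $\overline R$, so $|g|\le m$. For $|\Im\zeta|\le L$, the bound $|\cos w|\le e^{|\Im w|}$ and (2.2) give $|\gamma_j(\zeta)|\le\sqrt{r_j}$. Thus $g$ is holomorphic on this strip, and $|g|\le M$ by (2.1).

By the three lines theorem, $|g|\le m(M/m)^{1/L}\le2m$ on the unit disc. Hence $|g-g(0)|\le3m$ there, and the Schwarz lemma yields

$$|f(\boldsymbol x)-f(\boldsymbol y)|=|g(1/6)-g(0)|\le m/2.$$

Taking the supremum over $\boldsymbol x$, we get $m\le\|f\|_{\mathbb Y}+m/2$. ∎

## 3. Parametric regularity

We equip $\mathbb V$ with the norm $\|\nabla\cdot\|_{L^2(\mathcal D)}$. As in [6], we assume that $a_0,\phi_j\in L^\infty(\mathcal D)$ are real and that, for some $\delta>0$ and $\rho_j>1$,

$$\sum_j\rho_j|\phi_j|\le a_0-\delta\ \text{ on }\mathcal D,\qquad c_j\in(\rho_j^{-1},1)\ \text{ for all } j. \tag{3.1}$$

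For a closed subspace $\mathbb W\subset\mathbb V$, let $Q_{\mathbb W}(\boldsymbol y)$ be the value of $q$ at the Galerkin solution of (1.1) in $\mathbb W$. Thus $Q=Q_{\mathbb V}$. The data in [6] are *Galerkin data*, that is, $Q_k=Q_{\mathbb W}(\boldsymbol y_k)$ for some trial space $\mathbb W$. The following argument is that of [4].

**LEMMA 3.1.** *For every closed subspace $\mathbb W\subset\mathbb V$, we have $Q_{\mathbb W}\in\mathcal H_K$, with*

$$\|Q_{\mathbb W}\|_\infty\le M_0:=\frac{\|q\|_{\mathbb V^\star}\|G\|_{\mathbb V^\star}}\delta,\qquad \|Q_{\mathbb W}\|_K\le M_1:=M_0\prod_j\big(1-c_j^{-1}\rho_j^{-2}\big)^{-1/2}.$$

*Proof.* On the complexification of $\mathbb W$, let the operator $T(\boldsymbol z)$ represent the form $\int_{\mathcal D}a(\boldsymbol z)\nabla u\cdot\nabla\bar v$, and let $G_{\mathbb W}$ be the Riesz representer of $G$. On the polydisc $|z_j|\le\rho_j$ we have $\Re a(\boldsymbol z)\ge\delta$, so $\|T(\boldsymbol z)^{-1}\|\le1/\delta$ by the Lax–Milgram lemma.

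Since $T$ is affine and inversion is holomorphic, $Q_{\mathbb W}(\boldsymbol z)=q(T(\boldsymbol z)^{-1}G_{\mathbb W})$ is holomorphic and bounded by $M_0$ on this polydisc. By Cauchy's estimate, its Taylor coefficients are at most $M_0\boldsymbol\rho^{-\boldsymbol\nu}$ in modulus. Summing the geometric series gives the bound $M_1$. ∎

## 4. Regularized reconstruction

The functional $J$ is continuous and strongly convex on $\mathcal H_K$, so it has a unique minimizer $\tilde Q$. All terms of $J$ are nonnegative. For every $f\in\mathcal H_K$, the inequality $J(\tilde Q)\le J(f)$ therefore implies

$$\lambda_K\|\tilde Q\|_K^2\le J(f),\qquad |\tilde Q(\boldsymbol y_k)-Q_k|\le\epsilon+J(f). \tag{4.1}$$

As in [6, 10, 15], we compare with $f=Q$.

**LEMMA 4.1.** *We have $\|\tilde Q-Q\|_K\le2\sqrt A$ and $\|\tilde Q-Q\|_{\mathbb Y}\le B$.*

*Proof.* By Lemma 3.1, we may take $f=Q$ in (4.1). Since $J(Q)=\lambda_KA$, both $\|\tilde Q\|_K$ and $\|Q\|_K$ are at most $\sqrt A$. Since $|Q_k-Q(\boldsymbol y_k)|\le\epsilon+E$, the error at a node is at most $2\epsilon+E+J(Q)=B$. ∎

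The error estimate now follows for arbitrary real data $Q_k$.

**THEOREM 4.2.** *Assume (3.1), and put $C_1:=b/2$ and $h_0:=\big(b/(6\ln(2\kappa))\big)^2$. For every $\mathbb Y\subset R$ with $h\le h_0$ and all $\epsilon,\lambda_K,\lambda_{\mathcal M},t>0$, we have*

$$\|\tilde Q-Q\|_\infty\le\max\big\{e^{-C_1/\sqrt h}\sqrt A,\;2B\big\}.$$

*Proof.* Let $L:=b/\sqrt h\ge6\ln(2\kappa)\ge1$. Theorem 2.1 and Lemma 4.1 give

$$\|\tilde Q-Q\|_\infty\le\max\big\{2\kappa\,2^{-L}\sqrt A,\;2\|\tilde Q-Q\|_{\mathbb Y}\big\}. \tag{4.2}$$

Here $2\kappa\,2^{-L}\le e^{L/6}2^{-L}\le e^{-L/2}$ and $\|\tilde Q-Q\|_{\mathbb Y}\le B$. ∎

It remains to put this bound into the two forms stated in [6]. The first is [6, Thm. 5.3].

**COROLLARY 4.3.** *Under the assumptions of Theorem 4.2, the estimate (1.3) holds with $C_2=2$ if $B\le1$. For Galerkin data and $\omega\lambda_{\mathcal M}\le\Lambda$, it holds for every value of $B$, with $C_2$ depending only on $\kappa,M_0,M_1$ and $\Lambda$. In particular, $C_2$ is independent of $\mathbb Y$, $\mathbb W$, $\epsilon$ and $\lambda_K$.*

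*Proof.* The first claim is immediate. For the second, put $\Gamma:=M_1^2+2\Lambda M_0^2$. The function $Q_{\mathbb W}$ fits the data exactly, and $\|f\|_{\mathcal M}^2\le2\omega\|f\|_{\mathbb Y}^2$ for every $f$. Lemma 3.1 thus gives $J(Q_{\mathbb W})\le\max\{1,\lambda_K\}\,\Gamma$.

If $\epsilon\ge M_0$, then $J(0)=0$ and $\tilde Q=0$. Otherwise, we use (4.1) with $f=Q_{\mathbb W}$. It gives $\|\tilde Q\|_{\mathbb Y}\le\kappa\|\tilde Q\|_K\le\kappa\sqrt\Gamma$ for $\lambda_K\ge1$, and $\|\tilde Q\|_{\mathbb Y}\le2M_0+\Gamma$ for $\lambda_K<1$. In all cases,

$$\|\tilde Q-Q\|_{\mathbb Y}\le\min\{D,B\}\le\sqrt{DB},\qquad D:=3M_0+\Gamma+\kappa\sqrt\Gamma.$$

By (4.2), we can take $C_2=2\sqrt D$. ∎

The second form is the coupled estimate [6, Cor. 5.4]. We abbreviate $\eta:=e^{-C_1/\sqrt h}$ and $S:=\|Q\|_K+\|Q\|_{\mathcal M}$.

**COROLLARY 4.4.** *Under the assumptions of Theorem 4.2, consider Galerkin data with $|Q_k-Q(\boldsymbol y_k)|\le\epsilon$ for all $k$. Let $\lambda_K,\lambda_{\mathcal M}\in[\eta^2/\sigma,\sigma\eta^2]$ for some $\sigma\ge1$. Then, with $C_2$ from Corollary 4.3,*

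$$\|\tilde Q-Q\|_\infty\le(\sigma+C_2\sqrt\sigma)\,\eta S+C_2\sqrt{2\epsilon}.$$

*If $h$ is so small that $b/\sqrt h\ge6\ln(2\kappa\sigma)$ and $2\sigma\eta S\le1$, then*

$$\|\tilde Q-Q\|_\infty\le\eta S+4\min\{\epsilon,M_0\}\le\eta S+4\sqrt{M_0\,\epsilon}. \tag{4.3}$$

*Proof.* We have $E=0$, hence $\sqrt A\le\sigma S$ and $B\le2\epsilon+\sigma\eta^2S^2$. Inserting these bounds into (1.3) gives the first claim. Under the additional conditions, the two entries of the maximum in (4.2) are at most $\eta S$ and $4\epsilon+\eta S$. Finally, if $\epsilon\ge M_0$, then $\tilde Q=0$ and the error is at most $M_0$. ∎

Since $S\le M_1+\sqrt{2\omega}\,M_0$, the conditions for (4.3) hold for all small $h$ when $t$ is fixed, and also when $1/t$ grows at most polynomially in $1/h$. The error contributions in (4.3) are balanced by $\epsilon\sim\eta$, a weaker demand on the solver than the coupling $\epsilon\sim\eta^2$ of [6].

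## 5. Concluding remarks

The proof of Theorem 2.1 uses the kernel only through holomorphy and the bound (2.1). It therefore applies, with another $\kappa$, to all power series kernels considered in [6].

The fill distance enters only through (2.2). Hence $b/\sqrt h$ can be replaced by any $L\ge1$ such that every $\boldsymbol x\in R$ has a node satisfying (2.2). This condition allows coarser sampling in directions with small $r_j$. It also favors nodes that cluster at the boundary, in agreement with [12]. For equispaced nodes on an interval, the power $h^{-1/2}$ in the exponent cannot be improved by a stable method [9].

## Appendix

We show that no constants $C_1,C_2,h_0$ make (1.3) valid for all parameters when $\omega\lambda_{\mathcal M}$ is unrestricted, even for one fixed equation with exact data. Nothing above depends on this example.

Let $R=(-\frac12,\frac12)$, $a(y)=2+y$ and $G\ne0$. Choose $q$ so that $Q(y)=1/(2+y)$, and let $\mathbb W$ contain $u(0)$, so that the data are exact. Let $n$ be large and even, and let $0<s<1/(10n)$. The nodes are the midpoints of $n$ equal subintervals of $R$, together with $0$, $s$ and $3s$. The nodes $0$ and $3s$ are each counted $\lceil n/s^3\rceil$ times. Then $h=1/(2n)$. We take $\epsilon=s^2$ and $\lambda_K=s$.

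The closest pair of distinct nodes is $\{0,s\}$. Letting $t\to0$ and scaling $\lambda_{\mathcal M}$ accordingly, we can thus make $\lambda_{\mathcal M}\|f\|_{\mathcal M}^2$ converge to $n^2s^{-3}(f(s)-f(0))^2$. It suffices to violate (1.3) for this limit. Indeed, strong convexity makes $\tilde Q$ depend continuously on the weights and the nodes. A strict violation therefore persists when we first take a small $t>0$ and then separate the repeated nodes slightly.

The implied constants below are independent of $n$ and $s$. We have $J(Q)=O(n^2/s)$, so

$$\sqrt A=O(n/s),\qquad \sqrt B=O(n/\sqrt s).$$

The function

$$p(y):=Q(y)+\frac{Q(s)-Q(0)}{2s^2}\,y(y-3s)$$

agrees with $Q$ at $0$ and $3s$, and it satisfies $p(s)=p(0)$. Hence $J(\tilde Q)\le J(p)=O(n/s)$. For $F:=\tilde Q-Q$, this implies

$$|F(0)|+|F(3s)|=O(s^2),\qquad |\tilde Q(s)-\tilde Q(0)|=O(s/\sqrt n).$$

Since $Q(0)-Q(s)\ge s/5$, we get $|F(s)|\ge s/6$ for large $n$. The second divided difference at $0,s,3s$ then gives a point $\xi\in[0,3s]$ with $|F''(\xi)|\gtrsim1/s$.

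On the other hand, Lemma 4.1, (2.1) and Cauchy's estimate give $\|F'''\|_\infty=O(n/s)$. So $|F''|\gtrsim1/s$ on an interval of length $\gtrsim1/n$, and consequently $\|F\|_\infty\gtrsim1/(n^2s)$. Multiplying (1.3) by $s$ and letting $s\to0$ would yield $n^{-2}\lesssim n\,e^{-C_1\sqrt{2n}}$, which is false for large $n$.
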